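\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Instability of Shapley Payoffs in Large Peer-Assisted Services:\\ {\slshape Scale and Heterogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each coalition divides its worth by the Shapley value, players may regroup forever. Cho and Yi observed this in a peer-assisted service with four players and left open what happens in large systems. We measure the severity of the oscillation by the \emph{stability threshold}: the least $\alpha$ such that, in some coalition structure, no group can give all its members more than $\alpha$ times their current payoffs. We show that the threshold is at most $n$ in every nonnegative $n$-player game. It can be $\Omega(n/\log^5 n)$ in a service with two identical providers and heterogeneous peers, even though that game is monotone and superadditive and has a nonempty core. Hence the worst case over monotone superadditive games is $n^{1-o(1)}$, whereas $\sqrt n$ is known to suffice when payoffs can be chosen freely. We then locate the boundary between bounded and unbounded instability. With identical peers, the threshold is at most a (large) absolute constant, for any numbers of providers and peers and any non-increasing costs. With just two classes of peers and two providers, it can exceed any prescribed number, even for concave costs that stay fixed as the population grows.
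\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a peer-assisted service, users lend their resources to content providers in return for a part of the resulting cost savings. Misra \emph{et al.} \cite{Misra} proposed to divide the savings by the Shapley value. Cho and Yi \cite{ChoYi} studied this proposal with several providers, where one must also ask who will cooperate with whom. Their most troubling finding is an example with two providers and two peers in which every coalition structure is abandoned by some group of players. They left open how this oscillation behaves in large systems \cite[Section V-B]{ChoYi}.

The mere presence of a cycle says little about a large system. If each move earns its participants a fraction of a percent, a slight reluctance to switch ends the cycle. If each move multiplies their payoffs by a thousand, the payoff mechanism is unusable. We therefore let a group deviate only when all its members gain by more than a factor $\alpha$, and ask how large $\alpha$ must be for a resting point to exist.

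There are reasons to expect a small answer. Providers and peers can always merge, and a merger never lowers the total savings. The Shapley value of a merged coalition also rewards its members for alternatives that they do not use. Players who are caught in a cycle might thus escape by forming one coalition. We prove that this intuition is sound for identical peers. For heterogeneous peers it fails almost as badly as it can fail in any nonnegative game.

\subsection{Related Work}

Applying the Shapley value within each coalition gives the Aumann-Dr\`eze (A-D) value \cite{AD}. The stability of coalition structures under a fixed value was studied by Shenoy \cite{Shenoy} and by Hart and Kurz \cite{HK}. Games without a stable structure for the A-D value appear in \cite{Tutic,ChoYi}. In contrast, equal division \cite{FS} and the $\chi$ value \cite{Casajus} always admit one. Pycia \cite{Pycia} characterized, on rich domains, the sharing rules that guarantee stability, and Chau and Elbassioni \cite{Chau} bounded the inefficiency of stable structures under several cost-sharing rules. These works concern exact stability. We know of no earlier bound on how the instability of the A-D value grows with the number of players.

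Multiplicative relaxations of stability have been used for roommate problems \cite{Arkin}, fractional hedonic games \cite{Fanelli} and matching with constraints \cite{KI}. In the last of these, a worker's preferences over firms are fixed, whereas a peer's A-D payoff depends on all its partners. The closest quantitative benchmark is due to Bachrach \emph{et al.} \cite[Theorem 3.5]{CoS}. They showed that the worth of a nonnegative superadditive game can be divided so that every coalition receives a $1/\sqrt n$ fraction of its own worth, and that this is asymptotically tight. Wooders and Zame \cite{WZ} proved that the Shapley value is nearly in the core of large games in which small coalitions realize almost all gains. That premise does not hold here, since one provider may need a large fraction of all peers.

\subsection{Main Contributions and Organization}

Section~\ref{sec:pre} defines the model and the stability threshold. The results are as follows.

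\begin{enumerate}
\item In Section~\ref{sec:general}, we prove that every nonnegative $n$-player game has threshold at most $n$. For games that need not be monotone, this is asymptotically tight within a factor of three.

\item Section~\ref{sec:hetero} contains the main result, Theorem~\ref{th:ladder}. There are peer-assisted services with threshold $\Omega(n/\log^5 n)$, and a number of peer classes depending only on $\delta$ already gives $n^{1-\delta}$. These games are monotone and superadditive and have nonempty cores. We also show that two classes suffice to make the threshold unbounded, with costs that do not change with the population.

\item In Section~\ref{sec:homo}, we treat the model of \cite{ChoYi}, with identical peers and arbitrary non-increasing costs. We construct a structure that is stable up to an absolute constant and achieves a constant fraction of the optimal savings. At most one of its coalitions contains several providers. Neither the grand coalition nor the complete separation of providers gives such a guarantee.
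\end{enumerate}

The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Coalition Structures and the A-D Value}

A game has a set $N$ of $n$ players and a worth function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. The core consists of the vectors with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$.

For $i\in C\subseteq N$, let $\varphi_i(C)$ be the Shapley value of $i$ in the game restricted to $C$. This is the expected marginal contribution of $i$ when the members of $C$ arrive in uniformly random order. A \emph{coalition structure} $\cP$ is a partition of $N$. Its \emph{A-D payoffs} are $x_i=\varphi_i(C)$, where $i\in C\in\cP$.

We use two standard formulas. Let $S_t$ be obtained from $C$ by deleting each member other than $i$ independently with probability $t$. Then \cite{Owen}
\begin{equation}\label{eq:owen}
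\varphi_i(C)=\int_0^1\E\big[v(S_t)-v(S_t\setminus\{i\})\big]\ud t .
\end{equation}
Also, in terms of the potential of Hart and Mas-Colell \cite{HM},
\begin{equation}\label{eq:pot}
\varphi_i(C)=P(C)-P(C\setminus\{i\}),\qquad
P(C)=\sum_{\emptyset\ne S\subseteq C}\frac{(|S|-1)!\,(|C|-|S|)!}{|C|!}\,v(S).
\end{equation}

\subsection{Stability Threshold}

\begin{definition}[$\alpha$-Stability]
Let $\alpha\ge1$, and let $\cP$ have A-D payoffs $x$. A nonempty coalition $D$ \emph{$\alpha$-blocks} $\cP$ if $\varphi_i(D)>\alpha x_i$ for all $i\in D$. If there is no such $D$, then $\cP$ is \emph{$\alpha$-stable}. The \emph{stability threshold} $\alpha^*(v)$ is the infimum of the $\alpha$ for which an $\alpha$-stable structure exists.
\end{definition}

The case $\alpha=1$ is the stability notion of \cite{ChoYi}. For $\alpha<\alpha^*(v)$, a process in which $\alpha$-blocking coalitions keep forming never comes to rest. This holds whatever the initial structure is and however the abandoned players regroup.

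We say that $D$ \emph{improves on $\cP$ by the factor $\rho$} if $\varphi_i(D)>0$ and $\varphi_i(D)\ge\rho x_i$ for all $i\in D$. Then $D$ $\alpha$-blocks $\cP$ for every $\alpha<\rho$.

\subsection{Worth Function in Peer-Assisted Services}

A \emph{service} has a set $Z$ of providers and a set $H$ of $\eta$ peers, with $N=Z\cup H$. Provider $p$ saves $f_p(X)$ when assisted by $X\subseteq H$. Throughout, $f_p(\emptyset)=0$ and $f_p$ is nondecreasing; that is, costs are non-increasing. As in \cite{ChoYi}, a coalition assigns its peers optimally:
\begin{equation}\label{eq:worth}
v(S)=\max\Big\{\sum_{p\in S\cap Z}f_p(X_p)\ :\ X_p\subseteq S\cap H\text{ pairwise disjoint}\Big\}.
\end{equation}
This game is monotone and superadditive, so all A-D payoffs are nonnegative.

The service has \emph{$d$ classes} if $H$ splits into $d$ sets such that every $f_p(X)$ depends only on the number of peers that $X$ takes from each set. Peers are \emph{identical} if $d=1$. A structure is \emph{separated} if none of its coalitions contains two providers.

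\section{Stability Threshold of General Games}\label{sec:general}

Under equal division, one obtains a stable structure by repeatedly removing a coalition of largest worth per member \cite{FS}. The same procedure, applied to the potential, bounds the threshold of the A-D value.

\begin{theorem}[Universal Bound]\label{th:universal}
Every $n$-player game with $v\ge0$ has an $n$-stable coalition structure.
\end{theorem}

\begin{proof}
By \eqref{eq:pot}, $P\ge0$. In round $k$, choose a nonempty set $C_k$ of remaining players that maximizes $P(C)/|C|$. Call the maximum $t_k$, and remove $C_k$. Each $i\in C_k$ receives
\[
x_i=P(C_k)-P(C_k\setminus\{i\})\ge t_k|C_k|-t_k(|C_k|-1)=t_k .
\]
Given $D$, let $k$ be the first round that removes a member $i$ of $D$. Since $D$ was a candidate in that round, $\varphi_i(D)\le P(D)\le|D|\,t_k\le nx_i$.
\end{proof}

\begin{ex}[A Non-Monotone Cycle]\label{ex:three}
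Take three groups $N_0,N_1,N_2$ of $m$ players each, with indices modulo $3$. Let $v(N_j\cup X)=|X|$ for $X\subseteq N_{j+1}$, and let all other coalitions have worth zero. On $N_j\cup X$, the game is the sum of the unanimity games of the sets $N_j\cup\{i\}$, $i\in X$. Members of $X$ therefore get $1/(m+1)$, and members of $N_j$ get $|X|/(m+1)$.

A player with a negative payoff blocks alone. If there is no such player, coalitions of zero worth pay zero to everyone. Any two coalitions of positive worth intersect, so a structure contains at most one, say $N_j\cup X$. (If there is none, take any $j$.) Then $N_{j+1}\cup N_{j+2}$ improves on the structure by the factor $m$. Hence $\alpha^*(v)\ge n/3$.
\end{ex}

Example~\ref{ex:three} works only because merging destroys worth. If each coalition is given the worth of its best subset, the grand coalition pays $1/3$ to everyone and the cycle loses its force. A lower bound for services has to defeat every merger, including those whose membership is finely tuned.

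\section{Instability with Heterogeneous Peers}\label{sec:hetero}

\subsection{Steep Services}

We use savings that fall exponentially as peers are withdrawn. Only nearly complete subcoalitions then matter in \eqref{eq:owen}. If all projects decay at the same total rate, the best project of a coalition stays ahead of the clearly smaller ones until all are negligible. The smaller projects then earn their participants almost nothing.

\begin{definition}[Steep Service]\label{def:steep}
Fix $L\ge1$, $\Theta\ge16L^2$ and $0<\theta\le1/(132L^2)$, and put $\eps=e^{-L}$. Two providers $p,q$ own finite nonempty sets $J_p,J_q$ of \emph{projects}. Project $j$ has a \emph{size} $V_j\in[\eps\Theta^2,1]$ and \emph{weights} $\theta_j(i)\in[0,\theta]$, $i\in H$, with $\theta_j(H)=\Theta$. Its \emph{support} is the set of peers of positive weight. Define
\[
g_j(X)=V_j\,e^{-\theta_j(H\setminus X)},\qquad
f_p(X)=\Big(\max_{j\in J_p}g_j(X)-\eps\Big)^+,
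\]
and likewise $f_q$. The service is \emph{steep} if two conditions hold:
\begin{itemize}
\item \emph{Rivalry:} $\sum_{i\in H}\min\{\theta_j(i),\theta_k(i)\}\ge2L$ for all $j\in J_p$ and $k\in J_q$.
\item \emph{Distinctness:} if $j\ne k$ have a common owner, then $\theta_j$ has total weight at least $L$ outside the support of $k$.
\end{itemize}
\end{definition}

For a provider $i$, set $\theta_j(i)=1$ if $i$ owns $j$ and $\theta_j(i)=0$ otherwise. A project is \emph{available} in a coalition $S$ if one of its owners is in $S$. Write $g_j(S)=g_j(S\cap H)$, and let $g(S)$ be the largest $g_j(S)$ among the available projects, or zero if there is none. The \emph{scale} of a structure $\cP$ is $\max_{C\in\cP}g(C)$. A \emph{team} of a project consists of its support and one of its owners.

\begin{lem}[Payoffs in Steep Services]\label{lem:steep}
In a steep service, let $\cP$ have scale $V$ and A-D payoffs $x$.
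\begin{enumerate}
\item[(a)] Every player $i$ satisfies $x_i\le\sum_j\theta_j(i)\,c_j$, where one may take $c_j=2V/\Theta$ for any $j$. For each $j$ with $V_j\le V/e$, one may instead take $c_j=5V_j/\Theta^2$, or $c_j=\eps^2$ if in addition $J_p=J_q$.
\item[(b)] If $J_p=J_q$, then $\min\{x_p,x_q\}\le4|J_p|\,V/\Theta^2$.
\item[(c)] If $D$ is a team of project $k$, then $\varphi_i(D)\ge\theta_k(i)V_k/(8\Theta)$ for all $i\in D$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:steep}. The lemma reduces an arbitrary coalition structure to a single number. It remains to arrange the projects so that some team blocks at every scale.

\subsection{Two Classes of Peers}

Three projects already give an unbounded threshold. The proof is in Appendix~\ref{app:two}.

\begin{theorem}[Unbounded Threshold with Two Classes]\label{th:two}
For every $\alpha\ge1$ there are continuous, nondecreasing, convex functions $F_p,F_q$ on $[0,1]^2$ that vanish at the origin, and a number $m_0=O(\alpha^3\ln^3(2\alpha))$, with the following property. Take two classes of $m\ge m_0$ peers each. Let providers $p$ and $q$ save $F_p(s_1,s_2)$ and $F_q(s_1,s_2)$ when assisted by fractions $s_1,s_2$ of the two classes. Then no coalition structure is $\alpha$-stable.
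\end{theorem}

Thus two classes can force a threshold of $\Omega(\eta^{1/3}/\log\eta)$. Multiplying all savings by $\eta$ does not affect stability, so the theorem applies under the fluid scaling of \cite{Misra,ChoYi}. Convex savings are concave costs, the case in which the Shapley value lies in the core for a single provider with identical peers \cite{Misra}.

\subsection{An Almost Linear Threshold}

To approach Theorem~\ref{th:universal}, we use a ladder of projects of decreasing size. Each project has \emph{major} peers of large weight and \emph{minor} peers whose weight is smaller by a factor of almost $\eta$. The minor peers of a project are major peers of the smaller projects.

At any scale but the lowest, the team of a slightly smaller project blocks. Its major peers are currently paid at most as minor peers, and its minor peers are paid almost nothing. At the lowest scale, payoffs are so small that even the minor peers of the largest project gain by reviving it.

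\begin{theorem}[Almost Linear Threshold]\label{th:ladder}
There are absolute constants $c>0$ and $\eta_0$ such that the following holds for all $\eta\ge\eta_0$ and all integers $6\le K\le\ln\eta+3$. Some service with two identical providers and $\eta$ peers in at most $K^2+1$ classes has a nonempty core and satisfies
\[
\alpha^*(v)\ \ge\ \frac{c\,\eta^{\,1-3/(K-2)}}{K^2\ln^3\eta}.
\]
In particular, $K=\lceil\ln\eta\rceil+2$ gives $\alpha^*(v)=\Omega(n/\log^5n)$, where $n=\eta+2$.
\end{theorem}

The proof is in Appendix~\ref{app:ladder}. By Theorems~\ref{th:universal} and~\ref{th:ladder}, the largest threshold of a monotone superadditive $n$-player game is $n^{1-o(1)}$. This is essentially the square of the worst case for freely chosen payoffs \cite{CoS}. In the games of Theorem~\ref{th:ladder}, freely chosen payoffs would even be exactly stable. The instability is therefore caused entirely by the payoff mechanism.

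\section{Stability with Identical or Substitutable Peers}\label{sec:homo}

\subsection{Identical Peers}

For identical peers we write $f_p(y)$ for the savings from $y$ peers. Cho and Yi compare the grand coalition with separated structures. Each of these can be far from stable.

\begin{ex}[The Grand Coalition Fails]
Let $f_p(y)=\one\{y\ge1\}$ and $f_q(y)=\one\{y=\eta\}$. In the grand coalition, $q$ gets $1/((\eta+1)(\eta+2))$, and each peer gets this amount plus $1/(\eta(\eta+1))$. The coalition $\{q\}\cup H$ pays $1/(\eta+1)$ to each member, so it improves by the factor $\eta/2$.
\end{ex}

\begin{ex}[Separation Fails]
Let $\eta=s^3$ with $s\ge4$ even. Put $f_p(y)=\one\{y\ge1\}+s\one\{y\ge\eta/4\}$ and $f_q(y)=s^2\one\{y=\eta\}$. Suppose $p$ has $y$ peers in a separated structure.
\begin{itemize}
\item If $y=0$, peers get at most $1/s$, while $p$ and one peer can get $1/2$ each.
\item If $1\le y<\eta/4$, then $p$ gets at most $1$, and can get at least $2s/3$ with $3\eta/4$ unpaid peers.
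\item If $y\ge\eta/4$, then $q$ gets nothing and peers get at most $4(s+1)/\eta$, while $\{q\}\cup H$ pays $s^2/(\eta+1)$ to each member.
\end{itemize}
In each case some coalition improves by the factor $s/8$.
\end{ex}

One well-chosen alliance of providers removes both obstacles.

\begin{theorem}[Bounded Threshold for Identical Peers]\label{th:homo}
Consider a service with identical peers, any numbers of providers and peers, and arbitrary nondecreasing savings. It has an $\alpha_0$-stable coalition structure, where $\alpha_0=2\cdot10^4$. The structure has total worth at least $v(N)/2000$, and at most one of its coalitions contains several providers.
\end{theorem}

We have not optimized the constants. Their role is to show, together with Theorem~\ref{th:two}, that the threshold is bounded over all services with $d$ classes if and only if $d=1$.

The proof, in Appendix~\ref{app:homo}, first uses a wage floor to deter deviations that need few peers. A deviation that needs many peers is handled in one of two ways. Either enough peers are kept at high wages that it cannot recruit them, or the providers that it would displace have so little at stake that they can be merged with the deviator.

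\subsection{Diminishing Returns}

The lower bounds also rely on peers being complements. We record that heterogeneity alone is harmless. The argument is the standard local-optimality argument for submodular games \cite{Vetta,MW}.

\begin{prop}[Submodular Savings]\label{prop:sub}
Suppose every $f_p$ is submodular. Starting from a separated structure, let peers move one at a time to a provider with whom they earn strictly more. The process ends, and it ends in a $2$-stable structure.
\end{prop}

\begin{proof}
Let $P_p(X)=P(\{p\}\cup X)$. Since $P(X)=0$, this is the payoff of $p$ with the peers $X$. By \eqref{eq:owen}, it equals $\int_0^1\E f_p(X^u)\ud u$, where $X^u$ retains each peer with probability $u$. Thus $P_p$ is nondecreasing and submodular. Submodularity also gives $\E f_p(X^u)\ge uf_p(X)$, so $P_p\ge f_p/2$.

Let $X_p$ be the set of peers with $p$. By \eqref{eq:pot}, each move increases $\sum_pP_p(X_p)$, so the process ends. At the end, $x_i\ge P_p(X_p\cup\{i\})-P_p(X_p)$ for all peers $i$ and providers $p$. Hence $x_p+x(T)\ge P_p(X_p\cup T)\ge f_p(T)/2$ for all $T\subseteq H$. By \eqref{eq:worth}, $v(D)\le2x(D)$ for every $D$, which excludes $2$-blocking.
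\end{proof}

\section{Concluding Remarks and Future Work}

A large population does not by itself damp the oscillation found by Cho and Yi. With heterogeneous, complementary peers, every participant in every move may gain a factor almost equal to the number of players, and no nonnegative game is substantially worse. With identical peers, or with diminishing returns, a bounded reluctance to switch guarantees a resting point. This indicates where a mechanism that is always stable, such as the $\chi$ value advocated in \cite{ChoYi}, is most needed.

The lower bounds are worst-case constructions and say nothing about measured cost functions. Theorems~\ref{th:universal} and~\ref{th:homo} show that a resting point exists, not that myopic moves reach it. We leave open the logarithmic gap in Theorem~\ref{th:ladder}, the best constant in Theorem~\ref{th:homo}, and whether the threshold is bounded for subadditive savings.

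\appendices

\section{Proof of Lemma~\ref{lem:steep}}\label{app:steep}

Let $X,X'\subseteq H$ be disjoint, and let $j\in J_p$ and $k\in J_q$. Every peer is missing from $X$ or from $X'$, so rivalry gives $g_j(X)g_k(X')\le\eps^2$. Hence $f_p(X)$ and $f_q(X')$ are never both positive. It follows that
\[
v(S)=(g(S)-\eps)^+,
\]
and that at most one coalition of $\cP$ has positive worth. All players outside that coalition receive zero. For (a) and (b), we may therefore fix $C\in\cP$ with $g(C)=V>\eps$ and a player $i\in C$. Let $j^*$ be a project available in $C$ with $g_{j^*}(C)=V$, and let $S_t$ be as in \eqref{eq:owen}.

\medskip\noindent\textbf{Part (a).}
Call $j$ \emph{live} if it is available in $C$ and $g_j(C)>\eps$. Say that $j$ \emph{leads} in $S$ if it is available in $S$ and $g_j(S)=g(S)$. If $i\in S\subseteq C$ and $v(S)>0$, then some live $j$ leads in $S$, and
\[
v(S)-v(S\setminus\{i\})\le\theta_j(i)\,g_j(S).
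\]
For a peer, this follows from $1-e^{-s}\le s$. For a provider, the left side is at most $g_j(S)$, and it is zero unless $i$ owns $j$. Consequently
\[
x_i\le\sum_{j\text{ live}}\theta_j(i)I_j,\qquad
I_j=\int_0^1\E\big[g_j(S_t)\one\{j\text{ leads in }S_t\}\big]\ud t .
\]

Let $C'=(C\cap H)\setminus\{i\}$. A live project has $\theta_j(H\setminus C)<L$, and so $\theta_j(C')\ge\Theta-2L\ge7\Theta/8$. Since $1-e^{-s}\ge0.99s$ on $[0,\theta]$,
\begin{equation}\label{eq:decay}
\E g_j(S_t)=g_j(C)\prod_{h\in C'}\big(1-t(1-e^{-\theta_j(h)})\big)\le g_j(C)\,e^{-t\Theta/2}.
\end{equation}
This proves $I_j\le2V/\Theta$.

Now let $j$ be live with $V_j\le V/e$, and let $R_t$ be the event $g_j(S_t)\ge g_{j^*}(S_t)$. We claim that
\begin{equation}\label{eq:overtake}
\E[g_j(S_t)\one_{R_t}]\le\eps^2\quad\text{for all }t .
\end{equation}
For $t\ge4L/\Theta$, this follows from \eqref{eq:decay}. For $t<4L/\Theta$, the event $R_t$ implies $Y\ge1$, where
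\[
Y=\sum_{h\in C'\setminus S_t}\big(\theta_{j^*}(h)-\theta_j(h)\big).
\]
This is a sum of independent terms, each within $\theta$ of its mean. We have $\E Y\le2Lt\le1/2$ and $\mathrm{Var}\,Y\le2t\theta\Theta\le8L\theta$. For such a sum, Bernstein's inequality \cite{BLM} states that
\[
\Pr(Y-\E Y\ge s)\le\exp\Big(-\frac{s^2}{2\,\mathrm{Var}\,Y+2\theta s/3}\Big).
\]
Taking $s=1/2$ gives $\Pr(R_t)\le e^{-1/(66L\theta)}\le e^{-2L}$. As $g_j\le1$, this proves \eqref{eq:overtake}.

If $j$ leads in $S_t$ and $R_t$ fails, then $j$ is available in $S_t$ while $j^*$ is not. This is impossible when $J_p=J_q$, so then $I_j\le\eps^2$. In general, it requires the deletion of the owners of $j^*$ in $C$. That event has probability at most $t$ and is independent of the peers. Thus
\[
I_j\le\eps^2+V_j\int_0^1te^{-t\Theta/2}\ud t\le\eps^2+4V_j/\Theta^2\le5V_j/\Theta^2 .
\]

\medskip\noindent\textbf{Part (b).}
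A provider outside $C$ gets zero. If both are in $C$, then $p$ has a positive marginal contribution only when $q$ is deleted, and that contribution is at most $\sum_{j\text{ live}}g_j(S_t)$. By \eqref{eq:decay},
\[
x_p\le|J_p|\,V\int_0^1te^{-t\Theta/2}\ud t\le4|J_p|\,V/\Theta^2 .
\]

\medskip\noindent\textbf{Part (c).}
By distinctness, a set $S\subseteq D$ has worth $(g_k(S)-\eps)^+$ if it contains the provider, and zero otherwise. Apply \eqref{eq:owen} to $D$. Jensen's inequality gives $\E g_k(S_t)\ge V_ke^{-t\Theta}$, so
\[
\int_0^1(1-t)\,\E(g_k(S_t)-\eps)^+\ud t\ \ge\ \frac{V_k}{2\Theta}-\eps\ \ge\ \frac{V_k}{4\Theta}.
\]
The provider receives at least this amount. For a peer $i$, the provider is in $S_t$ with probability $1-t$. In that case the marginal contribution of $i$ is, with $u=g_k(S_t)$ and $s=\theta_k(i)$,
\[
(u-\eps)^+-(ue^{-s}-\eps)^+\ge(1-e^{-s})(u-\eps)^+\ge\tfrac s2(u-\eps)^+ .
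\]
The claim follows. \qed

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

Set $\beta=200\alpha$, $L=10\ln\beta$, $\Theta=2L\beta^3$ and $m_0=132L^2\Theta$. For $m\ge m_0$, put $\theta=\Theta/m$ and $a=2L/m=\theta/\beta^3$. With classes $H_1$ and $H_2$, define three projects:
\[
\begin{array}{c|cccc}
\text{project}&\text{owner}&\text{size}&\text{weight in }H_1&\text{weight in }H_2\\\hline
1&q&1&\theta-a&a\\
2&p&\beta^{-1}&\theta&0\\
3&p&\beta^{-2}&0&\theta
\end{array}
\]
Since $2L\le\beta$, we have $\eps\Theta^2=4L^2\beta^{-4}\le\beta^{-2}$ and $\Theta\ge16L^2$. Rivalry holds because $m(\theta-a)\ge ma=2L$. Projects 2 and 3 have disjoint supports, which gives distinctness. So the service is steep.

In terms of the fractions,
\[
g_1=e^{-(\Theta-2L)(1-s_1)-2L(1-s_2)},\qquad
g_2=\beta^{-1}e^{-\Theta(1-s_1)},\qquad
g_3=\beta^{-2}e^{-\Theta(1-s_2)} .
\]
Thus $F_q=(g_1-\eps)^+$ and $F_p=(\max\{g_2,g_3\}-\eps)^+$ do not depend on $m$ and have the stated properties.

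Let $\cP$ have scale $V\le1$. We apply Lemma~\ref{lem:steep}(a) and (c), noting that $5/\Theta\le\beta^{-3}$. In the three cases below, all payoffs and all $c_j$ are expressed in units of $1/\Theta$.

\emph{Case $V\le e\beta^{-2}$.} Take every $c_j\le2e\beta^{-2}$. Then $p$ gets at most $4e\beta^{-2}$, and a peer of $H_1$ gets at most $4e\theta\beta^{-2}$. The team of project 2 pays them at least $1/(8\beta)$ and $\theta/(8\beta)$.

\emph{Case $e\beta^{-2}<V\le e\beta^{-1}$.} Take $c_1,c_2\le2e/\beta$ and $c_3\le\beta^{-5}$. Then $q$ gets at most $2e/\beta$, and a peer of $H_1$ gets at most $4e\theta/\beta$. A peer of $H_2$ gets at most $2ea/\beta+\theta\beta^{-5}\le4ea/\beta$. The team of project 1 pays them at least $1/8$, $\theta/16$ and $a/8$.

\emph{Case $V>e\beta^{-1}$.} Take $c_1\le2$ and $c_2,c_3\le\beta^{-4}$. Then $p$ gets at most $2\beta^{-4}$, and a peer of $H_2$ gets at most $2a+\theta\beta^{-4}\le3\theta\beta^{-3}$. The team of project 3 pays them at least $1/(8\beta^2)$ and $\theta/(8\beta^2)$.

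In every case, a team improves on $\cP$ by the factor $\beta/(64e)>\alpha$. \qed

\section{Proof of Theorem~\ref{th:ladder}}\label{app:ladder}

\noindent\textbf{Construction.}
Set
\[
L=6\ln\eta,\quad \theta=\frac1{132L^2},\quad m=\Big\lfloor\frac{\eta}{K^2}\Big\rfloor,\quad
\Theta=Km\theta,\quad a=\frac{2L}m,\quad \beta=\eta^{3/(K-2)} .
\]
For large $\eta$, uniformly in $K$, we have $16L^2\le\Theta\le\eta$, $\theta/\Theta\le a\le\theta/2$ and $e\le\beta\le\eta$.

Create classes $H_{jk}$, $1\le j,k\le K$, of $m$ peers each. The remaining peers have weight zero in all projects. Both providers own the projects $1,\dots,K$. Project $k$ has size $V_k=\beta^{-(k-1)}$ and the following nonzero weights:
\begin{itemize}
\item its major peers, those in $H_{jk}$ for $1\le j\le K$, have weight $\theta-a(K-k)/K\in[\theta/2,\theta]$;
\item its minor peers, those in $H_{kl}$ for $l>k$, have weight $a$.
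\end{itemize}
Thus a peer of $H_{jk}$ is major for project $k$, is minor for project $j$ if $j<k$, and has no other positive weight.

Each project has total weight $\Theta$. We have $V_{K-1}=\eta^{-3}$ and $V_K\ge\eta^{-4}\ge\eps\Theta^2$. For $j<k$, the class $H_{jk}$ contributes $ma=2L$ to the rivalry sum, and for $j=k$ that sum is $\Theta$. For $j\ne k$, the class $H_{jj}$ lies outside the support of $k$ and has $\theta_j$-weight at least $2L$. So the service is steep.

\medskip\noindent\textbf{Every structure is blocked.}
Let $\cP$ have scale $V$ and payoffs $x$. We find a team that improves on it by the factor
\[
\rho=\frac{\theta}{112\,\beta a}=\frac{\theta m}{224\,\beta L}.
\]
This number has the order claimed in the theorem, and $\rho\le\Theta\le\eta$.

Suppose first that $V<eV_K$. Then every payoff is at most $V\le\eta^{-3}$. By Lemma~\ref{lem:steep}(c), a team of project 1 pays each member at least $a/(8\Theta)\ge\eta^{-2}$. It improves by the factor $\eta$.

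Otherwise, let $k$ be the least index with $V_k\le V/e$. Since $V\le V_1$, we have $k\ge2$ and $V<e\beta V_k$. In Lemma~\ref{lem:steep}(a), take $c_l=\eps^2$ for $l\ge k$ and $c_j=2V/\Theta$ for $j<k$. Note that
\[
\theta\eps^2\le\theta V_k/\Theta^4\le aV_k/\Theta^3 .
\]
Let $D$ be the team of project $k$ that contains the provider with the smaller payoff. We compare payoffs using Lemma~\ref{lem:steep}.
\begin{itemize}
\item A major peer of project $k$ has $x_i\le2aV/\Theta+\theta\eps^2\le7\beta aV_k/\Theta$. In $D$ it gets at least $\theta V_k/(16\Theta)\ge\rho x_i$.
\item A minor peer of project $k$ has positive weight only in project $k$ and in one project $l>k$. So $x_i\le2\theta\eps^2\le2aV_k/\Theta^3$. In $D$ it gets at least $aV_k/(8\Theta)\ge(\Theta^2/16)x_i\ge\rho x_i$.
\item The provider has $x_i\le4KV/\Theta^2\le11K\beta V_k/\Theta^2$. In $D$ it gets at least $V_k/(8\Theta)\ge\theta m\,x_i/(88\beta)\ge\rho x_i$.
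\end{itemize}
Hence $\alpha^*(v)\ge\rho$. For $K=\lceil\ln\eta\rceil+2$, we have $\beta\le e^3$, and so $\rho=\Omega(\eta/\ln^5\eta)$.

\medskip\noindent\textbf{The core is nonempty.}
Divide $v(N)=1-\eps$ among the classes $H_{1l}$, $l\ge2$, in proportion to $V_l$, and equally within each class. Call the resulting vector $\xi$. Since $\sum_{l\ge2}V_l\le1$, we have $\xi(H_{1l})\ge(1-\eps)V_l\ge V_l-\eps$. By convexity in $\delta$,
\[
ue^{-2L\delta}-\eps\le(1-\delta)(u-\eps)\qquad\text{for }u\in[\eps,1],\ \delta\in[0,1].
\]
Given a coalition $S$, let $\delta_l$ be the fraction of $H_{1l}$ that is missing from $S$, and let $\delta=\max_{l\ge2}\delta_l$. Peers of $H_{1l}$ have weight at least $2L/m$ in both project $1$ and project $l$. Therefore
\[
g_l(S)-\eps\le(1-\delta_l)(V_l-\eps)\le\xi(S)\quad(l\ge2),\qquad
g_1(S)-\eps\le(1-\delta)(1-\eps)\le\xi(S).
\]
Thus $v(S)\le\xi(S)$. \qed

\section{Proof of Theorem~\ref{th:homo}}\label{app:homo}

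For $E\subseteq Z$, let $M_E(r)$ be the worth of $E$ together with $r$ peers. We call a peer's payoff its \emph{wage}. When $p$ is alone with $y$ peers, its payoff and the wage are
\[
\pi_p(y)=\frac1{y+1}\sum_{k=0}^yf_p(k),\qquad
w_p(y)=\frac{f_p(y)-\pi_p(y)}y=\pi_p(y)-\pi_p(y-1).
\]
The function $\pi_p$ is nondecreasing, and $\pi_p(2y)\ge f_p(y)/2$. The quantity $y(y+1)w_p(y)=\sum_{k\le y}(f_p(y)-f_p(k))$ is also nondecreasing, so
\begin{equation}\label{eq:dilute}
w_p(y')\ge w_p(y)/s^2\qquad\text{whenever }1\le y\le y'\le sy .
\end{equation}

\subsection{Two Lemmas}

Given a structure with payoffs $x$, let $\omega(y)$ be the $y$-th smallest wage. At most $\eta-y$ peers earn more than $\omega(y)$.

\begin{lem}\label{lem:crit}
The structure is $\alpha$-stable if
\begin{equation}\label{eq:crit}
f_b(y)\le\alpha\big(x_b+y\,\omega(y)\big)\qquad\text{for all }b\in Z,\ 1\le y\le\eta .
\end{equation}
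\end{lem}

\begin{proof}
Suppose $D$ $\alpha$-blocks. It has positive worth, so it has $y\ge1$ peers, and one of them currently earns at least $\omega(y)$. All peers of $D$ receive the same wage in $D$, so $v(D)>\alpha(x(D\cap Z)+y\,\omega(y))$. Now apply \eqref{eq:crit} to each provider in an optimal assignment for $D$. Since $\omega$ is nondecreasing, summation gives the opposite inequality.
\end{proof}

\begin{lem}\label{lem:merge}
Consider the coalition of the providers $E$ and $r$ peers, with worth $U=M_E(r)$.
\begin{enumerate}
\item[(a)] For $0\le h\le r$, the wages sum to at least $\frac{h+1}{r+1}U-M_E(h)$.
\item[(b)] For $1\le y\le r$, each $b\in E$ receives at least $\frac{r+1-y}{r+1}f_b(y)-\frac{y}{r+1}U$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Order the coalition at random. Let $S_k$ be the set of providers preceded by at most $k$ peers, and put $a_k=\E M_{S_k}(k)$. Then $a_r=U$ and $a_h\le M_E(h)$. The wages sum to $\sum_{k=1}^r\Delta_k$, where $\Delta_k=\E M_{S_{k-1}}(k)-a_{k-1}\ge0$.

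Condition on the set of players who precede the $(k+1)$-th peer (all players if $k=r$). Their order is uniform, so each member of $S_k$ belongs to $S_{k-1}$ with probability $k/(k+1)$. Restricting an optimal assignment for $S_k$ to $S_{k-1}$ gives $a_{k-1}+\Delta_k\ge\frac k{k+1}a_k$, that is,
\[
\frac{a_k}{k+1}-\frac{a_{k-1}}k\le\frac{\Delta_k}k .
\]
Sum over $h<k\le r$ and multiply by $h+1$.

(b) Give the players independent uniform arrival times. Let $\tau_0<\dots<\tau_r$ be the sorted times of $b$ and the peers, and let $T_k$ be the set of other providers who arrive before $\tau_k$. The index $k$ at which $b$ arrives is uniform and independent of $T_0\subseteq\dots\subseteq T_r$. For $k\ge y$,
\[
M_{T_k\cup\{b\}}(k)\ge f_b(y)+M_{T_{k-y}}(k-y).
\]
Put $u_k=\E M_{T_k}(k)\in[0,U]$. The payoff of $b$ is then at least $\frac1{r+1}\sum_{k=y}^r(f_b(y)+u_{k-y}-u_k)$. Finally, $\sum_{k=y}^r(u_k-u_{k-y})\le yU$.
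\end{proof}

\subsection{Two Options for Each Provider}

\noindent\textbf{The larger option.}
For $\lambda\ge0$, let $\mathcal D_p(\lambda)$ be the set of maximizers of
\[
(1-z/\eta)\,\pi_p(z)-\lambda z\qquad\text{over the integers }0\le z\le\eta/6 .
\]
As a function of $\lambda$, the number $\min\mathcal D_p(\lambda)$ is nonincreasing, right-continuous and eventually zero. Its left limit is $\max\mathcal D_p(\lambda)$.

Fix the least $\lambda\ge0$ with $\sum_p\min\mathcal D_p(\lambda)\le\eta/2$. If $\lambda=0$, let $z_p=\min\mathcal D_p(0)$. If $\lambda>0$, switch providers one at a time from their smallest to their largest maximizer until the sum exceeds $\eta/2$, and call the result $(z_p)$. In both cases,
\[
z(Z)\le2\eta/3,\qquad\text{and}\qquad z(Z)>\eta/2\ \text{ if }\lambda>0 .
\]
Put $\sigma_p=\pi_p(z_p)$. Call $p$ \emph{active} if $z_p\ge1$; then $\sigma_p>0$.

For $y\le\eta/12$, comparing $z_p$ with $2y$ gives $\frac56\pi_p(2y)\le\sigma_p+2\lambda y$. Hence
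\begin{equation}\label{eq:small}
f_p(y)\le3\sigma_p+5\lambda y\qquad(0\le y\le\eta/12).
\end{equation}
For active $p$, comparing $z_p$ with $z_p-1$ gives
\begin{equation}\label{eq:wage}
w_p(z_p)\ge\lambda+\sigma_p/\eta .
\end{equation}

\medskip\noindent\textbf{The smaller option.}
For active $p$, let $\mu_p=\max\{\lambda,\sigma_p/(2z_p)\}$. If $\mu_p=\lambda$, put $\ell_p=z_p$. Otherwise, let $\ell_p$ maximize $\pi_p(\ell)-\mu_p\ell$ over $0\le\ell\le z_p$; the maximum is at least $\sigma_p/2$. In both cases,
\begin{equation}\label{eq:lean}
1\le\ell_p\le z_p,\qquad\pi_p(\ell_p)\ge\sigma_p/2,\qquad w_p(\ell_p)\ge\mu_p .
\end{equation}
For inactive $p$, put $\ell_p=\mu_p=0$. Since $\sigma_p\le2\mu_pz_p$,
\begin{equation}\label{eq:light}
\sigma(\{p:\mu_p\le W\})\le\tfrac43W\eta\qquad\text{for all }W\ge0 .
\end{equation}

\subsection{Attainable Wage Levels}

For $G\subseteq Z$ and $W>0$, define
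\[
E(G,W)=G\cup\{p:\mu_p\le W\},\qquad r(G,W)=\eta-\ell\big(Z\setminus E(G,W)\big)\ge\eta/3 .
\]
Let $U(G,W)$ be the worth of $E(G,W)$ with $r(G,W)$ peers. It is nondecreasing in $W$. Call $W>0$ \emph{attainable} if $W\ge\lambda$ and some \emph{witness} $G$ satisfies
\[
\sigma(G)\le W\eta\qquad\text{and}\qquad U(G,W)\ge102\,W\eta .
\]
Attainable levels are bounded above. For a fixed witness, they are closed under increasing limits. So if some level is attainable, there is a largest one.

We use the following observation in both cases below. Suppose a structure violates \eqref{eq:crit}, with $\alpha=\alpha_0$, at a pair $(b,y)$ with $y>\eta/12$. Since $\alpha_0\ge102\cdot12\cdot16$,
\begin{equation}\label{eq:promote}
W':=\frac{f_b(y)}{102\,\eta}\ >\ 16\,\omega(y)+\frac{2x_b}{\eta}.
\end{equation}
Moreover, $U(G,W')\ge102\,W'\eta$ for every $G$ with $b\in G$ and $r(G,W')\ge y$.

\subsection{Case 1: No Level Is Attainable}

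\noindent\textbf{The structure.}
List the active providers in nonincreasing order of $\mu_p$. As in list scheduling \cite{Graham}, place each in turn into whichever of two groups currently has the smaller sum of $\ell_p$. Let $A$ be a group with the larger final sum of $z_p$, and let $B$ be the other.

Form a separated structure in which each $p\in B$ has $2\ell_p$ peers and each $p\in A$ has between $z_p$ and $4z_p$ peers. The smallest choice uses $2\ell(B)+z(A)\le\frac32z(Z)\le\eta$ peers. We make this choice if $\lambda=0$. If $\lambda>0$, then $4z(A)>\eta$, and we choose the numbers so that all peers are used. All remaining players are singletons.

By \eqref{eq:dilute}, \eqref{eq:wage} and \eqref{eq:lean}, every provider has $x_p\ge\sigma_p/2$, and every wage is at least $\lambda/16$. In addition, each $p\in B$ pays a wage of at least $\mu_p/4$, and each $p\in A$ pays a wage of at least $\sigma_p/(16\eta)$.

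\medskip\noindent\textbf{Stability.}
We verify \eqref{eq:crit}, writing $\omega=\omega(y)$. For $y\le\eta/12$, \eqref{eq:small} gives $f_b(y)\le6x_b+80y\omega$.

Suppose \eqref{eq:crit} fails at $(b,y)$ with $y>\eta/12$. The set $Q=\{p:\mu_p>4\omega\}$ is an initial segment of the list. The providers in $B\cap Q$ pay more than $\omega$ to $2\ell(B\cap Q)$ peers in total. If $A\cap Q$ is nonempty, let $a$ be its last member. The rule by which $a$ was placed gives
\[
\ell\big((A\cap Q)\setminus\{a\}\big)\le\ell(B\cap Q).
\]
If $a$ exists and pays at most $\omega$, let $G=\{a,b\}$, and note that $\sigma_a\le16\eta\omega$. Otherwise let $G=\{b\}$; then $a$, if it exists, pays more than $\omega$ to at least $\ell_a$ peers. Either way, $\ell(Q\setminus G)$ is at most the number of peers who earn more than $\omega$, and hence at most $\eta-y$.

By \eqref{eq:promote}, $W'>\lambda$ and $\sigma(G)\le16\eta\omega+2x_b\le W'\eta$. Also $Z\setminus E(G,W')\subseteq Q\setminus G$, so $r(G,W')\ge y$. Thus $W'$ is attainable, a contradiction.

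\medskip\noindent\textbf{Total worth.}
Assume $v(N)>0$. The set $Z$ is not a witness for the level $v(N)/(102\eta)$ unless that level is below $\lambda$. Hence $v(N)<102\max\{\lambda\eta,\sigma(Z)\}$. The payoffs sum to at least $\sigma(Z)/2+\lambda\eta/16\ge v(N)/1632$.

\subsection{Case 2: Some Level Is Attainable}

\noindent\textbf{The structure.}
Let $W$ be the largest attainable level and $G$ a witness. Write $E$, $r$ and $U$ for $E(G,W)$, $r(G,W)$ and $U(G,W)$. We have $U=102\,W\eta$, since otherwise $G$ would witness the larger level $U/(102\eta)$. By \eqref{eq:light}, $\sigma(E)\le\frac73W\eta$.

Let $E$ form one coalition with $r$ peers, and give each $p\notin E$ its own $\ell_p$ peers. This uses all peers. Each $p\notin E$ has $x_p\ge\sigma_p/2$ and pays a wage of at least $\mu_p>W$.

Put $h=\lfloor\eta/12\rfloor$, so that $h\le r$ and $(h+1)/(r+1)\ge1/12$. By \eqref{eq:small},
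\[
M_E(h)\le3\sigma(E)+5\lambda\eta/12\le7.5\,W\eta .
\]
By Lemma~\ref{lem:merge}(a), the wages in the merged coalition sum to at least $8.5\,W\eta-7.5\,W\eta=W\eta$. So every peer in the structure earns at least $W\ge\lambda$.

\medskip\noindent\textbf{Stability.}
Write $\omega=\omega(y)\ge W$, and first let $y\le\eta/12$. If $b\notin E$, then \eqref{eq:small} gives $f_b(y)\le6x_b+5y\omega$. If $b\in E$, then $y\le r/4$ and $r\ge\eta/3$, so Lemma~\ref{lem:merge}(b) gives $\frac34f_b(y)\le x_b+306\,y\omega$. Both bounds imply \eqref{eq:crit}.

Suppose \eqref{eq:crit} fails at $(b,y)$ with $y>\eta/12$, and let $G'=E\cup\{b\}$. By \eqref{eq:promote}, $W'>W$ and $\sigma(G')\le\frac73W\eta+2x_b\le W'\eta$. A provider $p\notin E(G',W')$ lies outside $E$ and has $\mu_p>W'>\omega$, so its $\ell_p$ peers earn more than $\omega$. Hence $r(G',W')\ge y$. Thus $W'$ is attainable, which contradicts the maximality of $W$.

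\medskip\noindent\textbf{Total worth.}
The total worth is at least $U+\sigma(Z\setminus E)/2\ge\max\{U,\sigma(Z)/2\}$. If $v(N)=U$, we are done. Otherwise the level $v(N)/(102\eta)$ exceeds $W$, so $Z$ is not a witness for it. Then $\sigma(Z)>v(N)/102$, and the total worth is at least $v(N)/204$.

In both cases, Lemma~\ref{lem:crit} shows that the structure is $\alpha_0$-stable. \qed

\end{document}
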